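\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{A Block Move-making Algorithm for General Metric Pairwise Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many labeling tasks in computer vision amount to minimizing a pairwise energy on a weighted grid. Vineet, Warrell and Torr proved that tiered moves come within a factor $2\kappa$ of the best tiered consistent labeling, where $\kappa$ is the ratio of the largest to the smallest non-zero pairwise cost. For an arbitrary metric on $K$ labels, the best polynomial-time guarantee we know of that does not depend on $\kappa$ is $O(\log K)$, even on grids.

We give a randomized {\em block move-making algorithm} that runs in polynomial time and comes within a factor $O(\min\{\log 2\kappa,\sqrt{\log K\log\log n}\})$ of the global optimum, where $n$ is the number of pixels. The bound holds for every planar graph, all edge weights and every label metric, with no assumption on the shape of the optimal regions. The algorithm decomposes both the graph and the label space. The main step of the analysis shows that the losses of the two decompositions essentially add, where a direct argument would multiply them.
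\end{abstract}

\begin{IEEEkeywords}
Energy minimization, metric labeling, move-making algorithm, planar graphs, dynamic programming
\end{IEEEkeywords}

\section{Introduction}

Stereo matching, segmentation and restoration are commonly solved by giving each pixel $p\in P$ a label $f_p\in L$ so as to minimize
\begin{equation}\label{eq:mrf}
E(f)=\sum_{p\in P}D_p(f_p)+\sum_{pq\in N}V_{pq}(f_p,f_q),
\end{equation}
where all terms are non-negative. We write $n=|P|$ and $K=|L|$, and let $f^*$ be a global optimum. The energy is {\em metric} if $V_{pq}=w_{pq}\,d$ for weights $w_{pq}\ge0$ and a metric $d$ on $L$. Convex terms on ordered labels can be minimized exactly \cite{ishikawa}, but the Potts model is already NP-hard \cite{bvz}.

Move-making algorithms are a standard response. Their guarantees are usually stated in terms of
\[
\kappa=\max_{pq\in N}\frac{\max_{a\ne c}V_{pq}(a,c)}{\min_{a\ne c}V_{pq}(a,c)}.
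\]
For metric terms, $\alpha$-expansion has ratio $2\kappa$ \cite{bvz}. Vineet, Warrell and Torr \cite{vwt} built moves from the dynamic program of \cite{fv}. Their main theorem, which also covers non-metric terms that vanish exactly on equal labels, bounds the energy of a local minimum by $2\kappa E(f^\dagger)$. Here $f^\dagger$ is the best {\em tiered consistent} labeling, one whose regions meet each column in an interval. They also show that $E(f^\dagger)/E(f^*)$ is unbounded, even for two labels.

For metric energies the dependence on $\kappa$ can be removed. Linear programming and tree embeddings give ratio $O(\log K)$ \cite{kt,frt}, and hierarchical moves match this \cite{kk}. On general graphs the ratio is optimal under the unique games conjecture \cite{kkmr,mnrs}. Image grids, however, are planar. Planarity gives a constant ratio when the unary terms only pin certain pixels \cite{ckr}, and an approximation scheme for the maximization version \cite{flm}, but no useful ratio for arbitrary pairwise terms \cite{lsh}. Recently Le \cite{le}, improving on \cite{clpp}, embedded planar graphs into treewidth $O(\log n/\epsilon)$ with expected distortion $1+\epsilon$. Dynamic programming on such a graph takes time $K^{O(\log n/\epsilon)}$, which is polynomial only for fixed $K$.

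This leaves open whether planarity helps in polynomial time when the metric, the weights and the number of labels are all arbitrary. We show that it does. With $M=\min\{n,K\}$, our algorithm has ratio
\begin{equation}\label{eq:ratio}
R=O\Big(\min\big\{\log2\kappa,\ \sqrt{\log M\,\log\log n}\big\}\Big)
\end{equation}
against $f^*$. For metric energies this removes tiered consistency from the guarantee of \cite{vwt} and improves the dependence on $\kappa$ exponentially. It beats $O(\log K)$ whenever $\log K$ grows faster than $\log\log n$, and does so almost quadratically for $K=n^{\Omega(1)}$.

The algorithm makes two kinds of cut, each costing a constant multiple of the optimal energy. It cuts the graph each time the pieces have shrunk by a factor $2^k$, which leaves blocks of treewidth about $k$. It cuts the label space each time its balls have shrunk in cardinality by a factor $2^b$. An optimal move then takes time about $2^{O(kb)}$, so we can afford $kb=O(\log nK)$. A direct analysis gives the product $(\log n/k)(\log K/b)$, which is no gain. We show that the loss is the {\em sum} of these two numbers, up to a factor $\log\log n$ on the first.

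Sec.~\ref{sec:tools} lists the known results we use. Sec.~\ref{sec:move} gives the algorithm, Sec.~\ref{sec:bound} proves its optimality and complexity properties, and Sec.~\ref{sec:disc} discusses its limits.

\subsection{Partitions and Embeddings}\label{sec:tools}

Logarithms are to base 2, and $n,K\ge4$. Let $G=(P,N)$ be planar. We delete edges of weight zero and treat components separately, so $G$ is connected. For a weighted graph $F$ and a pseudometric $\xi$ on its vertices, put $\langle F,\xi\rangle=\sum_{uv}w_{uv}\xi(u,v)$. For a labeling $f$, put $V_F(f)=\sum_{uv}w_{uv}d(f_u,f_v)$. The weight of the edges leaving a set $U$ is $w(\partial U)$. Edges will also carry {\em lengths} $\ell$, which are unrelated to their weights. Each object below can be computed or sampled in expected polynomial time.

\textbf{(T1)} \cite{kpr,rao} For $r>0$, a planar graph with lengths $\ell\ge0$ has a random partition in which vertices of one part are at distance at most $r$, and each edge $e$ is cut with probability $O(\ell_e/r)$.

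\textbf{(T2)} \cite{mpvx} For $r>0$, a graph with lengths and at most $n$ vertices has a random partition whose parts induce subgraphs of diameter at most $r$. Each edge is cut with probability $O(\ell_e\log n/r)$, and every ball of radius $r/\log n$ meets $O(\log n)$ parts. (This is exponential start time clustering, resampled until the two high-probability bounds hold.)

\textbf{(T3)} Let $\Delta$ be the shortest-path metric of a planar graph and $Z$ a set of its vertices. There is a random graph with lengths, on vertex set $Z$ and of treewidth $O(\log|Z|)$, whose distances are at least $\Delta$ and in expectation $O(\Delta)$. To obtain it, pass to a planar graph on $Z$ with constant expected distortion \cite{englert} and apply \cite[Theorem~1]{le}.

\textbf{(T4)} \cite{dfht,st} If every vertex of a planar graph is within $h\ge1$ hops of one of $m$ given vertices, the treewidth is $O(h\sqrt m)$. So for any vertex weights, deleting some $O(h\sqrt m)$ vertices leaves components of at most half the total weight.

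\textbf{(T5)} \cite{young,racke,af} Let $c$ be a positive vector and $\epsilon>0$. Suppose that for every positive vector $\ell$ we can sample an object with a {\em load} vector $x\ge0$ such that $\Ex[x\cdot\ell]\le c\cdot\ell$. Then, with a number of calls polynomial in the dimension and $1/\epsilon$, we can find a distribution on these objects with $\Ex[x]\le(1+\epsilon)c$ in every coordinate.

Our loads arise by routing the weight of each edge of an auxiliary graph $H$ along a path between its ends. The triangle inequality then gives $\langle H,\xi\rangle\le\sum_{uv}x_{uv}\xi(u,v)$ for every pseudometric $\xi$. Thus (T5) turns a construction for known lengths into one that works for an unknown labeling.

An {\em elimination tree} of a connected graph is a rooted tree on its vertices such that every graph edge joins a vertex to an ancestor. Its height is the largest number of vertices on a root-to-leaf path. We count a vertex as its own ancestor. Every connected vertex set has a {\em top} member, which is an ancestor of all its members.

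\section{Block move-making algorithm}\label{sec:move}

A graph $G'$ {\em majorizes} $G$ if it consists of the vertices of $G$ and possibly copies of them, and $V_G(f)\le V_{G'}(f)$ for every labeling $f$ of $G'$. Copies have no unary terms. A labeling or pseudometric on $G$ extends to $G'$ by treating each copy as its original.

A {\em block tree} is a graph whose vertices are partitioned into {\em blocks}, arranged in a rooted tree. Each block other than the root has an {\em anchor}, which is a vertex of its parent. Every edge either lies inside a block or is a {\em spoke}, joining a vertex to the anchor of its block. We first replace $G$ by block trees in two steps, and then describe the moves made inside a block.

\subsection{Planar blocks of small height}

The first step adapts the clustering hierarchies and balanced cuts of \cite{clpp}, together with the idea from \cite{le} of separating along pieces of small cost. We need the blocks to remain planar.

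\textbf{Lemma 1.} \textit{For some $t=O(\log^{14}n)$ we can sample a block tree $G_1$ that majorizes $G$ and satisfies $\Ex V_{G_1}(g)=O(V_G(g))$ for every labeling $g$. Each block is a connected planar graph on at most $n$ vertices, with an elimination tree of height at most $t$.}

\textit{Proof:} By (T5) it suffices to achieve $\Ex\langle G_1,\Delta\rangle=O(w\cdot\ell)$ for given positive lengths $\ell$ with shortest-path metric $\Delta$.

{\em Clusters.} We build a tree of connected clusters. The root is $P$, with a rank $i$ such that $2^i$ exceeds the diameter. To split a cluster of rank $i+1$ into clusters of rank $i$, take its induced subgraph, contract the edges shorter than $2^i/n$, and apply (T2) with $r=2^i$. A cluster of rank $i$ then induces a subgraph of diameter at most $2^{i+1}$. Stop at a bottom rank where all clusters are singletons. A shortest path in the contracted parent has length at most $4r$, so it is covered by $O(\log n)$ balls of radius $r/\log n$. Hence the adjacency graph of the children of any cluster has hop diameter at most $h=O(\log^2n)$.

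Give a cluster $U$ of rank $i$ the cost $2^iw(\partial U)$, and let $\Sigma$ be the total cost. An edge $e$ that is first cut at rank $i$ adds at most $2^{i+2}w_e$ to $\Sigma$. This has probability at most $\min\{1,O(\ell_e\log n/2^i)\}$, and is impossible if $2^i>n\ell_e$. Therefore $\Ex\Sigma=O(\log^2n)\,w\cdot\ell$.

{\em Blocks.} Suppose we choose some clusters, including the root and those of bottom rank. Represent a bottom cluster by its pixel, and any other chosen cluster below the root by a copy of one of its pixels. The nearest chosen descendants of a chosen cluster $U$ form a block, anchored at $U$ unless $U$ is the root. Each edge $uv$ adds its weight to a path of $G_1$. The path climbs by spokes through the chosen clusters containing $u$ but not $v$, crosses one block edge, and descends likewise to $v$. So $G_1$ majorizes $G$, and each block is a connected minor of $G$. The diameter bound gives $\langle G_1,\Delta\rangle\le w\cdot\ell+4\Sigma'$, where $\Sigma'$ is the cost of the chosen clusters above the bottom. It remains to achieve $\Sigma'\le2\Sigma/\Lambda$, where $\Lambda=\lceil\log^2n\rceil$.

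{\em The choice.} Call a cluster {\em prepaid} if it has bottom rank or its rank lies in the cheapest residue class modulo $\Lambda$. Prepaid clusters add at most $\Sigma/\Lambda$ to $\Sigma'$. We work down from the root. For a chosen non-bottom cluster $U_0$, let $\mathcal T$ be its subtree down to the next prepaid rank, and let $\mu$ be the cost of $\mathcal T\setminus\{U_0\}$. We shall partition $U_0$ into members of $\mathcal T\setminus\{U_0\}$, spending at most $\mu/\Lambda^2$ on those that are not leaves of $\mathcal T$. Each cluster is counted in $\mu$ for at most $\Lambda$ choices of $U_0$, so this suffices.

Put $\sigma=t/(\log n+1)$ and proceed in rounds. In each round, from each component $O$ of the uncovered pixels of $U_0$, we choose at most $\sigma$ disjoint clusters whose removal leaves components of size at most $|O|/2$. After at most $\log n+1$ rounds $U_0$ is covered. Stacking the separators gives an elimination tree of height at most $t$.

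Fix $O$. At most $t$ clusters chosen in earlier rounds are adjacent to it. Let $\mu_O$ be the cost of the members of $\mathcal T\setminus\{U_0\}$ contained in $O$. Mark $U_0$, the parents of those adjacent clusters, and every non-leaf contained in $O$ of cost above $\mu_O/(t\Lambda^2)$. Then mark all their ancestors in $\mathcal T$. The unmarked children of marked clusters partition $U_0$, and we call them the {\em frontier}. A frontier cluster that meets $O$ lies in $O$. Otherwise, being connected, it would meet an adjacent chosen cluster, be a proper ancestor of it, and so be marked.

There are $O(t\Lambda^2)$ marked clusters with no marked child. Pick one child of each as a center. From a frontier cluster, at most $h$ hops among its siblings lead either to a center or into a marked sibling, and in the second case to a deeper frontier cluster. So in the planar adjacency graph of the frontier, every vertex is within $\Lambda h$ hops of a center. Weight each vertex by its number of pixels in $O$. Then (T4) gives a separator of size $O(\Lambda^2h\sqrt t)$, which is at most $\sigma$ for a suitable $t=O(\log^{14}n)$. Choose its members that lie in $O$. The non-leaves among them cost at most $\sigma\mu_O/(t\Lambda^2)$. Summing over components and rounds gives $\mu/\Lambda^2$. \hfill$\square$

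\subsection{Blocks of small treewidth}

Fix an integer $k\ge1$ and put $\beta=\lfloor(\log n)/k\rfloor+1$. Let $F$ be a block of $G_1$, with $m$ vertices. The {\em level} of a vertex is the least $j\ge1$ such that its subtree in the elimination tree has more than $m2^{-jk}$ vertices. Levels lie in $\{1,\dots,\beta\}$ and do not decrease away from the root.

A {\em cell of level $j$} is a connected set $Q$ of vertices of level at least $j$, together with an anchor $o\notin Q$. Its {\em terminals} $Z$ are its vertices of level exactly $j$. The subtree of the top of $Q$ has at most $m2^{-(j-1)k}$ vertices. So it holds at most $2^k$ terminals at each depth, and $|Z|\le t2^k$. Let $s_v$ be the weight of the edges of $F$ from $v$ to the outside of $Q$, and put
\[
S_Q(f)=\sum_{v\in Q}s_v\,d(f_v,f_o).
\]
We start from the single cell of level 1, which is all of $F$. It has no anchor, and $S_Q=0$.

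\textbf{Lemma 2.} \textit{Given a cell $Q$ of level $j$, we can sample a weighted graph $H$ on $Z$ of treewidth $O(k+\log t)$, a set $A$ of spokes from $Z$ to $o$, and a partition of $Q\setminus Z$ into cells $Q'$ of level $j+1$ with anchors in $Z\cup\{o\}$, such that for every labeling}
\begin{equation}\label{eq:maj}
V_{F[Q]}+S_Q\le V_H+V_A+\sum_{Q'}\big(V_{F[Q']}+S_{Q'}\big).
\end{equation}
\textit{There is an absolute constant $C$ such that every fixed labeling and every fixed pseudometric $\xi$ on $Q$ satisfy}
\begin{gather}
\Ex\Big[V_H+V_A+3\sum_{Q'}S_{Q'}\Big]\le\big(1+\tfrac1\beta\big)\big(3S_Q+CV_{F[Q]}\big),\label{eq:pot}\\
\Ex\langle H,\xi\rangle\le2C\langle F[Q],\xi\rangle.\label{eq:cong}
\end{gather}

\textit{Proof:} If $Z$ is empty, pass the cell on unchanged. Otherwise add to $F[Q]$ an edge $vo$ for each $v$ with $s_v>0$, and take positive lengths $\ell$ on all edges. Let $\Delta$ be the distance in $F[Q]$ and $\Delta^+$ the distance in the enlarged graph. Put $y(v)=\Delta^+(v,o)$, which is infinite if there is no anchor, and
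\[
\rho(v)=\min\{\Delta(v,Z),\,y(v)\}.
\]
Both functions are 1-Lipschitz for $\Delta$.

We partition $Q$ at the local scale $\rho$, as in \cite{ckr,ln}. Terminals are singleton parts. Draw $\theta\in[0,1)$ uniformly and give every other vertex the class $i=\lfloor\log\rho(v)+\theta\rfloor$. Intersect class $i$ with a partition of $F[Q]$ from (T1) with $r=2^i/20$. A part containing $v$ has diameter at most $\rho(v)/10$. An edge $uv$ is cut with probability $O(\ell_{uv}/\max\{\rho(u),\rho(v)\})$. Indeed, this is trivial if $\ell_{uv}$ exceeds half the maximum, and otherwise both $\theta$ and (T1) cut the edge with probability of this order.

Define $\pi:Q\to Z\cup\{o\}$ to be the identity on $Z$. In every other part pick a vertex $x$. If $\Delta(x,Z)\le y(x)/4$, map the part to the terminal nearest to $x$, and otherwise map it to $o$. Each $v$ in the part has $\rho(v)\ge0.9\rho(x)$. In the first case $\Delta(v,\pi v)\le1.1\rho(x)$ and $y(v)\ge3.9\rho(x)$. In the second case $y(v)\le4.1\rho(x)$. Hence
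\begin{equation}\label{eq:pi}
\begin{aligned}
\Delta(v,\pi v)&\le\min\{2\rho(v),y(v)/2\}&&\text{if }\pi v\in Z,\\
y(v)&\le5\rho(v)&&\text{if }\pi v=o.
\end{aligned}
\end{equation}

The new cells are the components of the sets $\pi^{-1}(z)\setminus Z$, with anchor $z$. Independently sample a graph on $Z$ by (T3). An edge $uv$ of $F[Q]$ with $\pi u,\pi v\in Z$ adds its weight along a shortest path from $\pi u$ to $\pi v$ in that graph, and this defines $H$. An edge with $\pi u\in Z$ and $\pi v=o$ adds its weight to the spoke at $\pi u$. A vertex $v$ with $\pi v\in Z$ adds $s_v$ to the spoke at $\pi v$. Eq.~\ref{eq:maj} is now the triangle inequality along $u,\pi u,\pi v,v$ and along $v,\pi v,o$.

Route $H$ along shortest paths of $F[Q]$. Route $A$, and three times the pairs in the sums $S_{Q'}$, along shortest paths of the enlarged graph. We bound the total of load times length. By Eq.~\ref{eq:pi}, the weight $s_v$ contributes at most
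\[
s_v\big(3\Delta^+(v,\pi v)+\Delta^+(\pi v,o)\big)\le3s_vy(v)\le3s_v\ell_{vo}.
\]
An edge $uv$ of $F[Q]$ contributes only if the partition cuts it. By Eq.~\ref{eq:pi} and (T3) it then contributes $O(w_{uv}(\rho(u)+\rho(v)+\ell_{uv}))$ on average, so its expected contribution is at most $Cw_{uv}\ell_{uv}$. Apply (T5) with $c_{uv}=Cw_{uv}$, $c_{vo}=3s_v$ and $\epsilon=1/\beta$. This gives Eq.~\ref{eq:pot}. It also gives Eq.~\ref{eq:cong}, because $H$ is routed inside $F[Q]$. \hfill$\square$

Apply Lemma 2 to every cell, level by level. The graphs $H$ and spokes $A$ form a block tree $F'$ whose blocks are the non-empty terminal sets. By Eq.~\ref{eq:maj} it majorizes $F$. Sum Eq.~\ref{eq:pot} over the cells of level $j$, multiply by $(1+1/\beta)^{-j}$, and sum over $j$. The terms $S_Q$ cancel, leaving
\begin{equation}\label{eq:beta}
\Ex V_{F'}(g)=O(\beta)\,V_F(g).
\end{equation}
Let $G_2$ be $G_1$ with each block $F$ replaced by $F'$.

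\subsection{Moves inside a block}

Let $f^0$ be the labeling found by the $O(\log K)$-approximation of \cite{kt,frt}, and put $\Omega=E(f^0)$. We may assume $\Omega>0$. To bound the number of moves, we cap every term of the energy of $G_2$ at $\Omega$. A capped pairwise term is still at most $w_{uv}d$, and it changes by at most $w_{uv}d(a,a')$ when one label changes from $a$ to $a'$.

Rescale $d$ and $w$ so that the smallest non-zero label distance is 5. Let $I$ be the least integer with $2^I\ge\max d$, and let $B(a,r)$ be the closed ball in $L$. Fix an integer $b\ge1$ and the tolerance $\eta=\Omega/(2K(I+1)|G_2|)$, where $|G_2|$ counts vertices.

For $\max\{0,i-b\}\le i'<i$, fix a maximal set $\mathcal N(i,a,i')$ of labels at mutual distance more than $2^{i'+1}$ within
\begin{equation}\label{eq:net}
\big\{c\in B(a,2^i):\ |B(c,2^{i'})|>2^{-b}|B(a,2^{i+2})|\big\}.
\end{equation}
The balls $B(c,2^{i'})$ around its members are disjoint subsets of $B(a,2^{i+2})$. So it has fewer than $2^b$ members.

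Consider a block $H$ with given unary terms. As in hierarchical fusion \cite{kk,delong}, we compute a {\em proposal} $f^{i,a}$ for every label $a$ and scale $i=0,\dots,I$. The proposal $f^{0,a}$ is constantly $a$. For $i\ge1$, we start from the constant labeling $a$ and make optimal fusion moves \cite{fusion}. In such a move each vertex keeps its label or takes its label from one of a list of earlier proposals. There are two kinds.
\begin{itemize}
\item A {\em narrow move} lists a single proposal $f^{i-1,c}$, with $c\in B(a,4\cdot2^i)$.
\item The {\em wide move} lists all $f^{i',c}$ with $c\in\mathcal N(i,a,i')$. There are fewer than $b2^b$ of them.
\end{itemize}
We stop when no move gains more than $\eta$. By induction, $f^{i,a}$ and all proposals on its lists use only labels in $B(a,8\cdot2^i)$. The block solver returns the best of the labelings $f^{I,a}$.

A block tree is solved from the leaves upwards. For each block and each label of its anchor, we add to the unary terms the spoke costs and the values tabulated for the child blocks, and call the block solver. We do this on $G_1$, solving each of its blocks by the same procedure on $F'$.

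Finally, put $\lambda=\log\min\{t,K\}$ and $q=\sqrt{\lambda\log M}$. We use the two settings
\begin{align}
(k,b)&=\big(\lceil\lambda(\log n)/q\rceil,\ \lceil(\log K)/q\rceil\big),\label{eq:p1}\\
(k,b)&=\big(\lfloor\log n\rfloor+1,\ 1\big).\label{eq:p2}
\end{align}
Alg.~1 collects the steps.

\begin{algorithm}[t]
\SetKwInOut{Input}{input}
\Input{Metric energy $E$ on a planar graph $G$}
Compute $f^0$, and return it if $E(f^0)=0$\;
Sample $G_1$ (Lemma 1)\;
\ForEach{setting $(k,b)$ in Eqs.~\ref{eq:p1} and \ref{eq:p2}}{
Sample $G_2$ (Lemma 2) and cap its terms\;
Solve the block trees from the leaves upwards, using narrow and wide moves in each block\;
Restrict the result to $P$\;}
Return the best labeling $\hat f$ among these and $f^0$\;
\caption{Block move-making algorithm}
\end{algorithm}

\section{Algorithm properties and analysis}\label{sec:bound}

We bound the energy of the output in Sec.~\ref{sec:opt} and the running time in Sec.~\ref{sec:complex}.

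\subsection{Optimality}\label{sec:opt}

As in \cite{klmn}, we organize scales by the cardinality of balls. Put
\[
\chi(a,i)=\big\lfloor b^{-1}\log|B(a,2^i)|\big\rfloor.
\]
Scale $i$ is {\em critical} for label $a$ if $b$ divides $i$ or $\chi(a,i-1)\ne\chi(a,i+2)$. Since $\chi(a,\cdot)$ is monotone, the second condition holds for at most $3(\log K)/b$ scales.

Fix a labeling $g$, and a cell $Q$ with terminals $Z\neq\emptyset$ and block $H$. A {\em hierarchy} is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_I=\{Q\}$ of $Q$, each refining the next, such that $g(U)$ has diameter at most $2^i$ whenever $U\in\mathcal P_i$ meets $Z$. Parts that miss $Z$ are discarded, and the others form a tree.

A part $U\in\mathcal P_i$ is {\em critical} if $i$ is critical for every label in $g(U)$. Otherwise it is {\em regular}, and we fix a {\em witness} in $g(U)$ for which $i$ is not critical. The {\em selected} parts are the root, the critical parts and the children of critical parts. The {\em price} of $U\in\mathcal P_i$ is $\mathrm{pr}(U)=2^iw(\partial U)$, with the boundary taken in $H$. Let $X_H(g)$ be the least total price of the selected parts, over all hierarchies. It does not depend on the unary terms.

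The next lemma applies the local-minimum argument of \cite{bvz,vwt} to the selected parts only.

\textbf{Lemma 3.} \textit{For any unary terms, the energy of the block solver's output exceeds that of $g$ by at most $64X_H(g)+2(I+1)|Z|\eta$.}

\textit{Proof:} Fix a hierarchy. We give each selected $U\in\mathcal P_i$ a center $a_U$ with $g(U)\subseteq B(a_U,4\cdot2^i)$, and write $f^U=f^{i,a_U}$. A regular part takes its witness. A critical part that is the root, or has a critical parent, takes any of its labels.

There remains a critical part $U'\in\mathcal P_{i'}$ with a regular parent. Its nearest selected proper ancestor $U\in\mathcal P_i$ is regular, as are all parts between them. Multiples of $b$ are critical, so $i'\ge i-b$. Let $a_1$ and $a_2$ be the witnesses of consecutive parts on this chain, at scales $j$ and $j-1$. Then $B(a_1,2^{j-1})\subseteq B(a_2,2^{j+1})$, so
\[
\chi(a_2,j-2)=\chi(a_2,j+1)\ge\chi(a_1,j-1).
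\]
By induction, the witness $a$ of the parent of $U'$ satisfies $\chi(a,i')\ge\chi(a_U,i-1)=\chi(a_U,i+2)$. It therefore lies in the set of Eq.~\ref{eq:net} for $(i,a_U,i')$. Some member of $\mathcal N(i,a_U,i')$ is within $2^{i'+1}$ of $a$, and hence within $4\cdot2^{i'}$ of all of $g(U')$. We take it as $a_{U'}$.

Write $E(f|U)$ for the terms of the block energy that involve only vertices of $U\cap Z$, and put $x(U)=E(f^U|U)-E(g|U)$. At scale 0 we have $x(U)=0$, because distinct labels are at distance at least 5. Now let $U$ be selected at scale $i\ge1$, and let $U'$ range over its nearest selected descendants. All labels available to $f^U$ are within $16\cdot2^i$ of each other.

Suppose $U$ is critical, so that the $U'$ are its children. Replacing $f^U$ by $f^{U'}$ on one child is a narrow move, whence
\[
E(f^U|U')\le E(f^{U'}|U')+16\cdot2^iw(\partial U')+\eta.
\]
An edge between two children costs at most $16\cdot2^i$ per unit weight under $f^U$, and it lies on two of the boundaries. Therefore
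\[
x(U)\le\sum_{U'}\big(x(U')+48\,\mathrm{pr}(U')+\eta\big).
\]

Suppose $U$ is regular. Let $\phi$ equal $f^{U'}$ on each $U'$. Replacing $f^U$ by $\phi$ on $U$ is a wide move, whence $E(f^U|U)\le E(\phi|U)+16\,\mathrm{pr}(U)+\eta$. On a part $U'$ of scale $i'$, the labelings $\phi$ and $g$ are within $12\cdot2^{i'}$ of each other. Applying this to the edges between the parts gives
\[
x(U)\le16\,\mathrm{pr}(U)+\eta+\sum_{U'}\big(x(U')+12\,\mathrm{pr}(U')\big).
\]
Expand these inequalities from the root. Each selected part is charged at most 64 times its price, plus $2\eta$, and there are at most $(I+1)|Z|$ parts. \hfill$\square$

An edge of $F$ lies in up to $\beta$ cells, and might pay for every critical scale in each of them. We now show that it need not. Scales at which its label is close to the label of an earlier ancestor can be paid for all together. Scales at which its label is far from those of all ancestors up to the current level cost nothing. The ranges left in between are almost disjoint from one level to the next.

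\textbf{Lemma 4.} \textit{For each block $F$ of $G_1$ and each fixed labeling $g$, the blocks $H$ of $F'$ satisfy}
\[
\Ex\sum_HX_H(g)=O\Big(\lambda\beta+\frac{\log K}{b}\Big)V_F(g).
\]
\textit{If $\beta=1$, the left side is also $O(\log2\kappa)V_F(g)$.}

\textit{Proof:} Put $\ell_{uv}=d(g_u,g_v)$. Let $r_j(v)$ be the least value of $d(g_v,g_x)$ over the ancestors $x$ of $v$ of level at most $j$, with $r_0=\infty$. These numbers do not increase with $j$, and they do not depend on the random cells.

Fix a cell $Q$ of level $j$ with $Z\ne\emptyset$. Its vertices all have the same ancestors of level below $j$, namely those of its top. Let $\mathcal D$ be the set of their labels, so $|\mathcal D|\le\min\{t,K\}$. For $0\le i<I$ and $\delta=2^i$, we build a random partition $\mathcal R_i$ of $Q$ in two steps.

(a) As in \cite{ckr,frt}, order $\mathcal D$ at random and draw a radius uniformly from $[\delta/4,\delta/2]$. A vertex is {\em claimed} by the first member of $\mathcal D$ within that radius of its label. The vertices claimed by one member form a part.

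(b) Call an edge $uv$ of $F[Q]$ {\em tiny} if $\ell_{uv}<\delta/(4K)$. Call it {\em active} if it is not tiny and $\min\{r_j(u),r_j(v)\}\le\delta$. Give active edges length $\ell_{uv}$ and all others length 0. Apply (T1) to $F[Q]$ with $r=\delta/4$, and restrict the result to the unclaimed vertices.

{\em Parts that meet $Z$ have label diameter at most $\delta$.} This is clear in step (a). In step (b), take a path $v_0,v_1,\dots$ in $Q$ that starts at a terminal and whose active edges have total length at most $\delta/4$. We show by induction that all its edges are active or tiny. Suppose this holds up to $v_m$. Erasing loops from a sequence of labels leaves fewer than $K$ steps. So the labels of any two of $v_0,\dots,v_m$ are within $\delta/4+K\cdot\delta/(4K)=\delta/2$.

Let $z$ be the last terminal among these vertices. If $z\ne v_m$, the vertices after $z$ form a connected set of level above $j$. The subtree of its top contains a neighbor of $z$ but not $z$ itself, so $z$ is an ancestor of that top. In either case $z$ is an ancestor of $v_m$. Thus $r_j(v_m)\le\delta/2$, and the next edge is active or tiny. It follows that every label in the part of $v_0$ is within $\delta/2$ of $g_{v_0}$, as required.

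{\em Passing from $H$ to $F$.} Let $\mathcal P_i$ be the common refinement of $\mathcal R_i,\dots,\mathcal R_{I-1}$. This is a hierarchy. The price of its selected parts is $\langle H,\xi\rangle$, where
\[
\xi(u,v)=\sum_i\ \sum_{U\in\mathcal P_i\ \text{selected}}2^i\,|1_U(u)-1_U(v)|.
\]
Given $Q$, the pseudometric $\xi$ is independent of $H$. So Eq.~\ref{eq:cong} gives $\Ex X_H(g)\le2C\,\Ex\langle F[Q],\xi\rangle$.

{\em One edge in one cell.} Fix an edge $uv$ of $F[Q]$ and write $\ell=\ell_{uv}$. It is never cut if $\ell=0$, so let $\ell>0$. By symmetry it suffices to count the selected parts containing $u$ but not $v$. Their scales lie in the set $J$ of those $i$ for which $i$ or $i+1$ is critical for $g_u$. Put
\[
\omega(i)=\sum_{i'\in J,\ i'\le i}2^{i'-i}\le2.
\]
If $\mathcal P_{i'}$ cuts the edge, so does some $\mathcal R_i$ with $i\ge i'$. The expected contribution of these parts is therefore at most
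\begin{equation}\label{eq:edge}
\sum_i2^i\,\omega(i)\Pr[\mathcal R_i\text{ cuts }uv].
\end{equation}

Consider cuts made in step (a). The $m$-th closest member of $\mathcal D$ to $\{g_u,g_v\}$ is the first to claim an end, and claims only one, only if two independent events occur. It must precede the $m-1$ closer members, and the radius must fall in a fixed interval of length at most $\ell$. The ranges $[2^{i-2},2^{i-1}]$ of the radii do not overlap. So these cuts add at most $8\ell\sum_{m\le|\mathcal D|}1/m=O(\lambda\ell)$ to Eq.~\ref{eq:edge}, over all scales together.

Consider cuts made in step (b). Scales with $2^i\le\ell$ add $O(\ell)$. At a larger scale, the edge must be active and $u$ must be unclaimed. This forces
\begin{equation}\label{eq:win}
\ell<2^i\le4K\ell,\qquad r_j(u)/2\le2^i<4r_{j-1}(u).
\end{equation}
By (T1), each such scale adds $O(\ell\,\omega(i))$.

{\em Summing over levels.} The edge lies in at most one cell of each level. Let $W$ be the set of scales $i<I$ that satisfy the first condition of Eq.~\ref{eq:win}. It is an interval of $O(\log K)$ scales and does not depend on $j$. The intervals $[r_j(u),r_{j-1}(u))$ are disjoint, and the second condition widens each by at most three scales. Hence the sum of Eq.~\ref{eq:edge} over all levels is
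\[
O(\ell)\Big(\lambda\beta+\sum_{i\in W}\omega(i)\Big).
\]
Moreover $\sum_{i\in W}\omega(i)\le2|J\cap W|+2=O(1+(\log K)/b)$. Multiplying by $w_{uv}$ and summing over the edges proves the first bound. If $\beta=1$, then $\mathcal D$ is empty and the factor $\lambda$ disappears. Since $|W|\le I=O(\log2\kappa)$, the second bound follows. \hfill$\square$

\textbf{Theorem 1.} \textit{Let $E$ be an energy on a planar graph with non-negative unary terms and $V_{pq}=w_{pq}d$, where $w_{pq}\ge0$ and $d$ is any metric. Then the output of Alg.~1 satisfies $\Ex[E(\hat f)]\le R\,E(f^*)$, where}
\[
R=O\Big(\min\big\{\log2\kappa,\ \sqrt{\log\min\{n,K\}\,\log\log n}\big\}\Big).
\]

\textit{Proof:} Fix one setting of $(k,b)$. Let $\tilde E$ be the capped energy of $G_2$, and let $f$ be the labeling found for it. If some term of $f$ reaches the cap, then $\tilde E(f)\ge\Omega=E(f^0)$. Otherwise $\tilde E(f)\ge E(f)$, because $G_2$ majorizes $G$. In both cases $E(\hat f)\le\tilde E(f)$.

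Lemma 3 holds for any unary terms. Apply it from the leaves upwards, to the table entries in which every anchor has its label from $f^*$. The errors add, so
\[
\tilde E(f)\le\sum_pD_p(f^*_p)+V_{G_2}(f^*)+64\sum_HX_H(f^*)+\frac\Omega K.
\]
Take expectations, using Eq.~\ref{eq:beta} and Lemma 4 for fixed $G_1$, and then Lemma 1. Since $\Ex\Omega=O(\log K)E(f^*)$, we obtain
\[
\Ex[E(\hat f)]=O\Big(\lambda\beta+\frac{\log K}b\Big)E(f^*).
\]
We have $\lambda=O(\log M)$, and so $\lambda=O(q)$. Under Eq.~\ref{eq:p1} both terms are therefore $O(q)$, and $\lambda=O(\log\log n)$ gives the square-root bound. Under Eq.~\ref{eq:p2} we have $\beta=1$, and the second part of Lemma 4 gives $O(\log2\kappa)$. \hfill$\square$

\textbf{Corollary.} \textit{If weights $w$ and a metric $d$ are given with $w_{pq}d\le V_{pq}\le\tau w_{pq}d$ on every edge, then running Alg.~1 on the metric energy gives ratio $\tau R$ for $E$, with $\kappa$ taken from $d$.}

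Since $E(f^*)\le E(f^\dagger)$, these bounds also hold against the tiered consistent optimum used in \cite{vwt}.

\textit{Worst case without the triangle inequality:} Theorem 1 cannot extend to all the pairwise terms allowed in \cite{vwt}. Take a planar graph and give each vertex three labels of its own, one per color. Charge a unary cost $\kappa$ for any other label. Let two distinct labels have pairwise cost $\kappa$ if their colors agree and 1 otherwise, and let equal labels cost 0. The optimum is at most $|N|$ if the graph is 3-colorable, and at least $\kappa$ if it is not. Planar 3-coloring is NP-hard \cite{gjs}. Taking $\kappa$ to be a large power of $|N|$ shows that ratio $\kappa^{1-\epsilon}$ is NP-hard to achieve, for every fixed $\epsilon>0$.

\subsection{Complexity}\label{sec:complex}

\textbf{Theorem 2.} \textit{For rational input, Alg.~1 runs in expected time polynomial in the input length. The degree is an absolute constant.}

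\textit{Proof:} Lemmas 1 and 2 use (T1)--(T5) polynomially often, since the cells of each level are disjoint. The number $I$ of scales is polynomial. Each block $H$ is solved at most $K^2$ times, once per label of its own anchor and of the anchor of its block in $G_1$. Every energy that arises lies between 0 and $\Omega$ times the number of terms of $G_2$. Each accepted move gains more than $\eta$, so there are polynomially many moves.

A move gives each vertex at most $b2^b$ choices. Dynamic programming on a tree decomposition finds the optimal move in time $2^{O(b(k+\log t))}$ times a polynomial. In both settings $k\ge\sqrt{\log n}$, so $\log t=O(k)$. Under Eq.~\ref{eq:p2}, $bk=O(\log n)$. Under Eq.~\ref{eq:p1}, both arguments of the ceilings are bounded below by a positive constant, because $q=O(\log M)$. Hence
\[
bk=O\Big(\frac{\lambda\log n\log K}{q^2}\Big)=O(\log\max\{n,K\}).
\]
Each move thus takes polynomial time. \hfill$\square$

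\section{Discussion and Conclusion}\label{sec:disc}

We have shown that metric energies on weighted grids, and on all planar graphs, can be approximated in polynomial time well below the logarithmic ratio known for general graphs. As with tiered moves, each move is solved exactly by dynamic programming. The moves act on blocks adapted to the edge weights, rather than on image columns, and this is what allows a comparison with the global optimum.

The result has limits. It concerns a new algorithm and does not improve the behavior of tiered moves themselves. It needs terms close to a metric, for the reason given in Sec.~\ref{sec:opt}. The constants in the ratio and in the exponent are large, so for small $\kappa$ the bound $2\kappa$ of $\alpha$-expansion is better, and one should keep the better of the two labelings. We have run no experiments and make no claim of practical speed.

We have not obtained a constant ratio. The square root comes from balancing the number of graph cuts against the number of label cuts under the constraint $kb=O(\log nK)$. Whether every metric admits a constant ratio on planar graphs in polynomial time, or even an approximation scheme, is left open.

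\end{document}
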